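\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Synchronizing discrete-time linear systems beyond neutral stability via static output coupling}
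\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when one constant output feedback gain synchronizes copies of the system $x^{+}=Ax+u$, $y=Cx$ over all fixed connected directed networks. Let $(C,A)$ be detectable and let $A$ have spectral radius at most one. We show that such a gain exists if $\dim\cX_\mu\leq\dim C(\cX_\mu+\cB)$ for every eigenvalue $\mu$ on the unit circle. Here $\cX_\mu$ is the generalized eigenspace of $\mu$ and $\cB$ is the space of states with bounded free motion. Jordan blocks of any size are allowed, and $C$ need not be injective on them. The conditions are also necessary in three cases: when $\rank C\leq2$, when at most one eigenvalue on the circle is defective, and when all defective eigenvalues on the circle are double. They are not necessary in general. The results carry over to the dual problem.
\end{abstract}

\section{Introduction}

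In many applications of synchronization the designer knows the individual system but not the network in which it will operate. One then wants a single coupling law that works for any number of systems and any connected graph. The simplest candidate is a constant gain acting on relative outputs, and the basic question is which systems admit one.

Tuna \cite{tuna08} proved that the system $x^{+}=Ax+u$, $y=Cx$ admits such a gain if it is neutrally stable and detectable. Li, Duan, and Chen \cite{li11} gave a shorter proof and an extension to observer-type protocols. In continuous time, Tuna \cite{tuna09} showed that Jordan blocks on the stability boundary do no harm when $C$ has full column rank, but that detectability alone does not suffice in their presence. That paper asks which pairs $(C,A)$ can be synchronized over all connected graphs.

Another line of work accommodates Jordan blocks by giving the designer more. Information on the spectrum of the graph is used in \cite{li11,you11}, and controller states are exchanged between neighbors in \cite{scardovi09}. Liu, Saberi, and Stoorvogel \cite{liu24} study dynamic protocols that use neither. Their sufficient conditions again include neutral stability, and they prove necessity for single-input single-output systems.

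This paper keeps the setting of \cite{tuna08}: a constant gain, relative outputs, and no knowledge of the graph. For detectable systems with no eigenvalue outside the unit disc, we replace neutral stability by a dimension count. An eigenvalue on the unit circle with algebraic multiplicity $a$ requires $a$ independent output directions. We show that these need not come from its own modes. They may be supplied by any bounded motions of the system, and the same directions may serve all eigenvalues at once. For instance, double integrators that measure only relative position cannot be synchronized over all connected graphs, but they can once an unrelated stable mode is also measured (Example~\ref{ex:one}). The main theorem of \cite{tuna08} and the case of full-state coupling are both covered.

We also prove a converse. The count is necessary if $\rank C\leq2$, if at most one eigenvalue on the circle is defective, or if all defective eigenvalues on the circle are double. This settles the discrete-time version of the question of \cite{tuna09} for these three classes. The second class contains every system made of integrator chains and a neutrally stable part. Outside the three classes our condition can fail to be necessary, and we do not obtain a full characterization. Unlike \cite{tuna08}, we give no closed formula for the gain. It is built by finitely many perturbation steps.

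Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:pre} constructs a gain for systems with a layered structure. Section~\ref{sec:main} deduces the main theorem, proves the converse, and gives examples. Section~\ref{sec:dual} treats the dual problem.

\section{Notation and definitions}\label{sec:notation}

The spectral radius is denoted by $\rho(\cdot)$. A matrix is {\em Schur} if its spectral radius is less than one. We call a square matrix {\em positive} if it is diagonalizable with positive real eigenvalues. We write $A-\mu$ for $A-\mu I$, and $\one$ for the vector of ones.

Let $A\in\Real^{n\times n}$ and $C\in\Real^{m\times n}$. All subspaces are complex. A subspace is {\em real} if it is closed under conjugation, and a linear map is real if it commutes with conjugation. {\em Invariant} means $A$-invariant. The generalized eigenspace of $\mu$ is $\cX_\mu$, and $\cS_\mu:=\cS\cap\cX_\mu$ for an invariant subspace $\cS$. An eigenvalue $\mu$ of $A$ is {\em critical} if $|\mu|=1$, and {\em defective} if $\cX_\mu\neq\ker(A-\mu)$. Matrix $A$ is {\em neutrally stable} if $\rho(A)\leq1$ and no critical eigenvalue is defective. The {\em bounded subspace} of $A$ is
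\[
\cB:=\{x:\sup_{k\geq0}|A^{k}x|<\infty\}
=\bigoplus_{|\nu|<1}\cX_\nu\ \oplus\ \bigoplus_{|\nu|=1}\ker(A-\nu)\,.
\]
The first summand is the {\em stable subspace}. Pair $(C,A)$ is {\em observable} if $\ker C$ contains no eigenvector of $A$. It is {\em detectable} if $\ker C$ contains none whose eigenvalue has modulus at least one.

Following \cite{tuna08}, we call $\Lambda=[\lambda_{ij}]\in\Real^{p\times p}$ {\em connected} if it is row stochastic, has positive diagonal entries, and its graph has a node that can be reached from all others. Then $\Lambda^{k}\to\one r^{T}$, where $r^{T}\Lambda=r^{T}$ and $r^{T}\one=1$. In particular, the eigenvalue $1$ is simple and the others lie in the open unit disc.

We will use the following theorem of Rado \cite{rado42}.

\begin{fact}\label{fact:rado}
Let $N$ subspaces of a finite-dimensional vector space be given. Suppose that, for each $j$, any $j$ of them span a space of dimension at least $j$. Then one can pick a vector from each so that the $N$ vectors are linearly independent.
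\end{fact}

\section{Problem statement}\label{sec:problem}

\subsection{Systems under study}

The array consists of $p$ systems
\begin{equation}\label{eqn:system}
x_i^{+}=Ax_i+u_i\,,\qquad y_i=Cx_i\,,\qquad u_i=L\sum_{j=1}^{p}\lambda_{ij}(y_j-y_i)
\end{equation}
with a common gain $L\in\Real^{n\times m}$. It {\em synchronizes} if $x_i(k)-x_j(k)\to0$ for all $i,j$ and all initial conditions. Gain $L$ is {\em synchronizing} if the array synchronizes for every $p$ and every connected $\Lambda$. Throughout,
\[
M(s):=A-sLC\,,\qquad s\in\Complex\,.
\]
The next reduction is well known; see, e.g., \cite{li11}.

\begin{lemma}\label{lem:modes}
Let $\Lambda$ be connected. Array \eqref{eqn:system} synchronizes if and only if $M(1-\lambda)$ is Schur for every eigenvalue $\lambda\neq1$ of $\Lambda$. In that case $x_i(k)-\bar x(k)\to0$ exponentially, where
\begin{equation}\label{eqn:limit}
\bar x(k):=A^{k}\sum_{j=1}^{p}r_jx_j(0)\,.
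\end{equation}
\end{lemma}

\begin{proof}
The stacked state evolves under $I\otimes A-(I-\Lambda)\otimes LC$. Split $\Complex^{p}=\spn\{\one\}\oplus\ker r^{T}$. The component along $\one$ is $\one\otimes\bar x(k)$. If $\Lambda$ is triangularized on $\ker r^{T}$, the other component evolves under a block triangular matrix with diagonal blocks $M(1-\lambda)$.
\end{proof}

\subsection{Assumptions made}

Our main theorem has three assumptions.
\medskip

\noindent
{\bf (A1)} $\rho(A)\leq1$.\\
{\bf (A2)} $(C,A)$ is detectable.\\
{\bf (A3)} $\dim\cX_\mu\leq\dim C(\cX_\mu+\cB)$ for every critical $\mu$.
\medskip

\noindent
The inequality in (A3) holds whenever $C$ is injective on $\cX_\mu$. Under (A2) this is so for every critical eigenvalue that is not defective. Hence neutrally stable detectable systems satisfy (A1)--(A3).

\subsection{Objectives}

We aim first to show that (A1)--(A3) yield a synchronizing gain, and then to determine how close to necessary they are. We do not ask that the common trajectory \eqref{eqn:limit} be bounded. It does not depend on $L$, and it is bounded for all initial conditions exactly when $A$ is neutrally stable.

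\section{A preliminary result}\label{sec:pre}

In this section (A1) and (A2) hold. An invariant subspace $\cT$ is {\em saturated} if it is the largest invariant subspace that $C$ maps into $C\cT$. The pair induced on $\Complex^{n}/\cT$, with outputs taken modulo $C\cT$, is then observable. A {\em ladder} is a sequence of real saturated subspaces
\[
\cT^{0}\subset\cT^{1}\subset\cdots\subset\cT^{J}=\Complex^{n}\,,\qquad C\cT^{0}=0\,,
\]
with the following properties for $j=1,\ldots,J$.
\medskip

\noindent
{\bf (B1)} $C\cS^{j}=C\cT^{j}$, where $\cS^{j}\subset\cT^{j}$ is the preimage of the bounded subspace of $\cT^{j}/\cT^{j-1}$.\\
{\bf (B2)} $\dim\cT^{j}_\mu\leq\dim C\cT^{j}$ for every critical $\mu$.
\medskip

We will show that a ladder yields a synchronizing gain. The plan is to make every critical eigenvalue of $M(s)$ move as $\mu(1-\kappa s)+O(s^{2})$ with $\kappa>0$, and then to scale the gain down. We achieve this on larger and larger invariant subspaces.

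A {\em partial gain} is a pair $(L,\cS)$, where $\cS$ is a real invariant subspace and $L\in\Real^{n\times m}$ has range in $\cS$. Then $M(s)$ leaves $\cS$ invariant, and
\[
\chi_\mu(s):=\det\,(\mu-M(s))|_{\cS}
\]
is a polynomial of degree at most $\dim C\cS$.

Put $q:=2n$. Let $\mu$ be critical and $b:=\dim\cS_\mu$. A {\em frame} at $\mu$ consists of matrix polynomials $W(s):\cS\to\Complex^{b}$ and $U(s)\in\Complex^{b\times b}$, taken modulo $s^{q+1}$, such that
\begin{equation}\label{eqn:frame}
W(s)M(s)=U(s)W(s)\quad\mbox{on }\cS\,,\quad\mbox{modulo }s^{q+1}\,.
\end{equation}
We require that $W(0)$ be bijective on $\cS_\mu$, and that $U(s)$ be block upper triangular with diagonal blocks $\mu(I-sK_j)+O(s^{2})$. The matrices $K_j$ are the {\em slopes}. Frames at real $\mu$ are required to be real. The frame at $\bar\mu$ is taken to be the conjugate of that at $\mu$.

Given frames at all critical eigenvalues, freeze the values $W(0)$ and $U(0)$, the block sizes, and the slopes. Consider the map
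\begin{equation}\label{eqn:residual}
\big(L,\,(W,U)_\mu\big)\ \longmapsto\ \big(s^{-1}(WM-UW)|_{\cS}\bmod s^{q}\big)_\mu\,.
\end{equation}
Here $\mu$ runs over the critical eigenvalues with $\im\mu\geq0$, and $L$ over the real matrices with range in $\cS$. We regard \eqref{eqn:residual} as a polynomial map between real affine spaces, whose components at real $\mu$ are real. The frames are {\em nondegenerate} if its derivative is onto. A partial gain is {\em regular} if it has nondegenerate frames with positive slopes.

\begin{lemma}\label{lem:scale}
Let $(L,\cS)$ be regular. For every critical $\mu$, the order of $\chi_\mu$ at $s=0$ is exactly $\dim\cS_\mu$. If $\cS=\Complex^{n}$, then for each small $\eps>0$ there is $c>0$ such that
\[
\rho\big(A-(1-\lambda)\eps LC\big)\leq1-c(1-|\lambda|)\qquad\mbox{for all }|\lambda|<1\,.
\]
\end{lemma}

\begin{proof}
Complete $W(s)$ to a square matrix by constant rows with common kernel $\cS_\mu$. For small $s$ this is a change of coordinates on $\cS$, and \eqref{eqn:frame} gives
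\[
\det\,(\zeta-M(s))|_{\cS}=\det(\zeta-U(s))\det(\zeta-D(s))+O(s^{q+1})
\]
uniformly for bounded $\zeta$. Here $D$ is analytic and $\mu$ is not an eigenvalue of $D(0)$. Setting $\zeta=\mu$ proves the first claim.

Since the slopes are diagonalizable, the Bauer--Fike theorem shows that the eigenvalues of $U(s)$ are $\mu(1-\kappa s)+O(|s|^{2})$, with $\kappa$ an eigenvalue of a slope. Since $q\geq2b$, each eigenvalue $\zeta$ of $M(s)|_{\cS}$ near $\mu$ lies within $O(|s|^{2})$ of one of them. So there are $\kappa_0,c_0>0$ with
\[
|\zeta|^{2}\leq1-2\kappa_0\re s+c_0|s|^{2}
\]
for small $s$ with $\re s\geq0$. Take $s=\eps(1-\lambda)$ with $c_0\eps\leq\kappa_0$. Then
\[
|\zeta|^{2}\leq1-\kappa_0\eps\big(2\re(1-\lambda)-|1-\lambda|^{2}\big)=1-\kappa_0\eps(1-|\lambda|^{2})\,.
\]
For small $\eps$ the remaining eigenvalues stay in a fixed disc of radius less than one.
\end{proof}

Nondegeneracy will be tested on Jordan chains of the pencil $M(s)-\mu$ \cite{gohberg82}, which we index backwards. A {\em $\mu$-chain} of $L$ is a sequence $f=(f_1,f_2,\ldots)$ in $\Complex^{n}$, with finitely many nonzero terms, such that
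\[
(A-\mu)f_i=LCf_{i+1}\,,\qquad i\geq1\,.
\]
With $f(s):=\sum_if_is^{-i}$, this says that $(M(s)-\mu)f(s)$ has no pole at zero. In that case
\begin{equation}\label{eqn:chain}
(M(s)-\mu)f(s)=-LCf_1\,.
\end{equation}
The {\em output} of $f$ is $Cf_1$, and its {\em length} is the index of its last nonzero term. The shift $Rf:=(f_2,f_3,\ldots)$ is again a chain. The next lemma also holds for complex $L$.

\begin{lemma}\label{lem:chain}
Let $(L,\cS)$ be a partial gain and let $\chi_\mu$ have finite order $b$ at $s=0$.
\begin{enumerate}
\item[(a)] The $\mu$-chains in $\cS$ form a space of dimension $b$. Each has length at most $b$, and only the zero chain has zero output.
\item[(b)] Let $s_1,\ldots,s_h$ be distinct nonzero roots of $\chi_\mu$. Let $\omega_j\neq0$ be functionals on $\cS$ with $\omega_j(M(s_j)-\mu)=0$. Then the functionals $\omega_jL$ are linearly independent on $C\cS$, and they vanish on the outputs of all $\mu$-chains in $\cS$.
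\end{enumerate}
\end{lemma}

\begin{proof}
(a) The dimension is read off from the local Smith form of $(M(s)-\mu)|_{\cS}$ at zero. The nonzero shifts of a chain are linearly independent, which bounds its length. If $Cf_1=0$, then \eqref{eqn:chain} and $\chi_\mu\not\equiv0$ give $f=0$.

(b) On $\cS$ we have
\begin{equation}\label{eqn:omega}
\omega_j(M(s)-\mu)=(s_j-s)\,\omega_jLC\,.
\end{equation}
So $\sum_jc_j\omega_jLC=0$ implies $\sum_jc_j\omega_j/(s_j-s)\equiv0$, and all $c_j$ vanish. For the last claim, apply $\omega_j$ to \eqref{eqn:chain} at $s=s_j$.
\end{proof}

Next we enlarge a regular partial gain by a neutrally stable layer.

\begin{lemma}\label{lem:extend}
Let $(L^{\circ},\cS^{\circ})$ be regular. Let $\cS\supset\cS^{\circ}$ be a real invariant subspace such that $A$ is neutrally stable on $\cS/\cS^{\circ}$. Call a chain of $L^{\circ}$ {\em short} if $f_1\in\cS$ and $f_i\in\cS^{\circ}$ for $i\geq2$. Suppose that, for every critical $\mu$, no nonzero short $\mu$-chain has zero output.
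\begin{enumerate}
\item[(a)] Let $(L,\cS)$ be a partial gain with $L=L^{\circ}$ on $C\cS^{\circ}$, so that $LC$ acts on $\cS/\cS^{\circ}$. In the spectral decomposition of $A$ on this quotient, let $\mu K_\mu(L)$ be the diagonal block of $LC$ that belongs to $\mu$. If $L$ is close enough to $L^{\circ}$ and $K_\mu(L)$ is positive for all critical $\mu$, then $(L,\cS)$ is regular.
\item[(b)] Let $\cS=\cS^{\circ}+\spn\{x,\bar x\}$, where $x\in\cX_\mu\setminus\cS^{\circ}$ and $\mu$ is critical. Let $\xi$ be a functional with $\xi x=1$ that vanishes on $\cS^{\circ}$ and on $\cX_\nu$ for $\nu\neq\mu$. Let the row $\ell$ satisfy
\begin{equation}\label{eqn:ell}
\ell Cf_1=\mu\,\xi f_1\quad\mbox{for all short $\mu$-chains }f\,.
\end{equation}
If $\mu$ is real, let $x,\xi,\ell$ be real. Then there is a smooth curve of partial gains $(L_\eps,\cS)$, regular for small $\eps>0$, with $L_0=L^{\circ}$ and $\xi L_\eps=\eps\ell+O(\eps^{2})$.
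\end{enumerate}
\end{lemma}

\begin{proof}
We first build frames for every partial gain $(L,\cS)$ with $L=L^{\circ}$ on $C\cS^{\circ}$. Identify $\cS/\cS^{\circ}$ with a real complement of $\cS^{\circ}$ in $\cS$. Let $(W^{\circ},U^{\circ})$ be the given frame at $\mu$, and write
\[
M=\begin{bmatrix}M^{\circ}&M_{12}\\0&M_{22}\end{bmatrix},\qquad
W=\begin{bmatrix}W^{\circ}&E\\0&W_2\end{bmatrix},\qquad
U=\begin{bmatrix}U^{\circ}&V\\0&U_2\end{bmatrix}.
\]
Let $\Xi$ give the coordinates of the $\mu$-component of a vector in $\cS/\cS^{\circ}$. We also view $\Xi$ as a map on $\cS$. Let $\Pi(s)$ be the total projection of $M_{22}(s)$ for the eigenvalues near $\mu$, which is analytic near zero \cite[Ch.~II]{kato76}. Put $W_2:=\Xi\Pi$. Then $W_2M_{22}=U_2W_2$ for an analytic $U_2$. Comparing terms of order zero and one gives $U_2=\mu(I-sK_\mu(L))+O(s^{2})$.

Now consider the map
\begin{equation}\label{eqn:sylvester}
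(E,V)\longmapsto EM_{22}-U^{\circ}E-VW_2\,,
\end{equation}
where $E$ vanishes on the $\mu$-eigenspace of the quotient. At $s=0$ it is bijective. Indeed, on that eigenspace it gives $-V\Xi$, and on the other generalized eigenspaces it is a Sylvester operator with disjoint spectra. Hence it is bijective on polynomials modulo $s^{q+1}$, and also on those vanishing at zero. Equating \eqref{eqn:sylvester} to $-W^{\circ}M_{12}$ yields a frame that depends continuously on $L$. Its slopes are the old ones and $K_\mu(L)$. At $L=L^{\circ}$ we have $W_2=\Xi$ and $U_2=\mu I$.

We claim that these frames are nondegenerate at $L=L^{\circ}$. A row in the lower block of the derivative of \eqref{eqn:residual} has the form
\begin{equation}\label{eqn:row}
\eta(s)(M(s)-\mu)-\ell C-s\,\delta(s)\,\Xi\pmod{s^{q}}\,.
\end{equation}
Here $s\eta$, $\ell$, and $s^{2}\delta$ are the corresponding rows of the variations of $W$, $\Xi L$, and $U_2$. They can be chosen independently for different rows and for different $\mu$ with $\im\mu\geq0$.

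Every linear functional on such rows is given by multiplying by some $f(s)=\sum_{i=1}^{q}f_is^{-i}$ with $f_i\in\cS$, and taking the residue at zero. It annihilates the terms in $\eta$ exactly when $f$ is a chain. Each $f_i$ then lies in $\cS^{\circ}+\cS_\mu$, because $(A-\mu)f_i\in\cS^{\circ}$. It also annihilates the terms in $\delta$ exactly when $\Xi f_i=0$ for $i\geq2$, that is, when $f$ is short. It annihilates the terms in $\ell$ exactly when $Cf_1=0$. By hypothesis only $f=0$ does all three. So \eqref{eqn:row} takes all values, and for real $\mu$ it takes all real values with real data.

The lower block can therefore be assigned at will. The upper block on $\cS^{\circ}$ can next be assigned by varying $W^{\circ}$ and $U^{\circ}$ and adding to $L$ a matrix with range in $\cS^{\circ}$, since the old frames are nondegenerate. These variations do not affect the lower block. Finally, the rest of the upper block is assigned through \eqref{eqn:sylvester}, which affects nothing else. This proves the claim. Surjectivity is an open condition, so (a) follows.

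For (b), let the new scalar slope $\kappa$ be an additional real variable. By the implicit function theorem, the solutions of \eqref{eqn:frame} near the frames at $L^{\circ}$ form a manifold whose tangent space is the kernel of the derivative. A unit variation of $\kappa$ adds $\mu\xi$ to \eqref{eqn:row}. By the description of the annihilators above, \eqref{eqn:ell} says that $\eta$ and $\delta$ can be chosen to make the sum zero. The upper blocks can then be made zero as before. A curve on the manifold with this tangent has $\kappa=\eps+O(\eps^{2})$, which is positive for small $\eps>0$.
\end{proof}

To apply part (b) repeatedly, we need a hypothesis that survives each step. Let $(L,\cS)$ be a partial gain and let $\cT\supset\cS$ be invariant. A $\mu$-chain is {\em $\cT$-admissible} if
\[
f_i\in\cS+(A-\mu)^{i-1}\cT\qquad\mbox{for all }i\geq1\,.
\]
Shifts of admissible chains are admissible. The terms of any $\mu$-chain lie in $\cS+\cX_\mu$, because $(A-\mu)f_i\in\cS$. So an admissible chain has $f_i\in\cS$ for $i>n$. If $\chi_\mu\not\equiv0$, its length is at most $2n$ by Lemma~\ref{lem:chain}. We will use two properties, each required for all critical $\mu$.
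\medskip

\noindent
{\bf (P)} No nonzero $\cT$-admissible $\mu$-chain has zero output.\\
{\bf (Q)} $\chi_\mu$ has $\dim C\cS-\dim\cS_\mu$ distinct nonzero roots.
\medskip

\noindent
For a regular partial gain, the number in (Q) is the largest possible by Lemma~\ref{lem:scale}.

\begin{lemma}\label{lem:finish}
Let $(L,\cS)$ be regular. Let $\cT\supset\cS$ be a real invariant subspace such that $C\cT=C\cS$ and $A$ has only critical eigenvalues on $\cT/\cS$. If (P) and (Q) hold, then there is a regular partial gain $(L',\cT)$ satisfying (Q).
\end{lemma}

\begin{proof}
Suppose $\cS\neq\cT$. It suffices to enlarge $\cS$ within $\cT$ while keeping regularity, (P), and (Q). Choose $\mu$ with $\cT_\mu\neq\cS_\mu$. Let $t$ be the largest integer with $(A-\mu)^{t-1}\cT_\mu\not\subset\cS$. Pick $x\in(A-\mu)^{t-1}\cT_\mu\setminus\cS$, real if $\mu$ is real, and put $\cS':=\cS+\spn\{x,\bar x\}$. Short chains for $\cS\subset\cS'$ are admissible, so Lemma~\ref{lem:extend}(b) applies. Let $\xi$ be as in that lemma, and let $\cA$ be the affine space of complex rows satisfying \eqref{eqn:ell}. Write $b:=\dim\cS_\mu$, $d:=\dim C\cS$, and $h:=d-b$.

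{\em Choice of $\ell$.} The rational vector
\[
x(s):=x-\big((M(s)-\mu)|_{\cS}\big)^{-1}(M(s)-\mu)x
\]
satisfies $(M(s)-\mu)x(s)=0$. Hence the principal part of $s^{i-1}x(s)$ at zero is a chain for each $i\geq0$. For $i\geq1$ it lies in $\cS$. For $i=0$ it is a short chain $f^{*}$ with $\xi f^{*}_1=1$. The short $\mu$-chains are spanned by $f^{*}$ and the chains in $\cS$. Applying \eqref{eqn:ell} to these principal parts gives $\ell Cx(s)=\mu+O(s)$ for $\ell\in\cA$. Put
\[
\pi_\ell(s):=s\,\chi_\mu(s)\,\ell Cx(s)\,.
\]
The adjugate of $(\mu-M(s))|_{\cS'}$ is $c\chi_\mu(s)x(s)\xi$, where $c=1$ for real $\mu$ and $c=\mu-\bar\mu$ otherwise. So any smooth curve $L_\eps$, even a complex one, with range in $\cS'$, $L_0=L$, and $\xi L_\eps=\eps\ell+O(\eps^{2})$ satisfies
\begin{equation}\label{eqn:chieps}
\det\,(\mu-A+sL_\eps C)|_{\cS'}=\eps c\,\pi_\ell(s)+O(\eps^{2})\,.
\end{equation}
Thus, for $\ell\in\cA$, $\pi_\ell$ is a polynomial of degree at most $d$ and of order exactly $b+1$ at zero. It has $h-1$ distinct nonzero roots exactly when a certain polynomial in $\ell$ is nonzero.

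We exhibit one such $\ell$. Take $s_j$ and $\omega_j$, $j\leq h$, as in Lemma~\ref{lem:chain}. The common kernel of the $\omega_jL$ in $C\cS$ has dimension $b$, so it consists of the outputs of the chains in $\cS$. The vector $Cf^{*}_1$ lies in $C\cT=C\cS$, and by (P) it is not such an output. Hence $h\geq1$ and $\omega_jLCf^{*}_1\neq0$ for some $j$. A multiple $\ell$ of $\omega_jL$ therefore belongs to $\cA$. By \eqref{eqn:omega}, $\ell Cx(s)$ has no finite pole other than $s_j$. So $\pi_\ell$ vanishes at the other $h-1$ nonzero roots of $\chi_\mu$. If $\mu$ is real, then $\cA$ is closed under conjugation, and a polynomial that is nonzero on $\cA$ is nonzero at some real point of it.

Fix $\ell\in\cA$, real if $\mu$ is real, for which $\pi_\ell$ has $h-1$ distinct nonzero roots. Let $(L_\eps,\cS')$ be the curve from Lemma~\ref{lem:extend}(b).

{\em Property (Q).} For small $\eps>0$ it holds at $\mu$ by \eqref{eqn:chieps}, and at $\bar\mu$ by conjugation. At any other critical $\nu$, the new polynomial tends to a nonzero multiple of $\chi_\nu$, so it holds there too.

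{\em Property (P).} Suppose it fails at some critical $\nu$ along a sequence $\eps\to0^{+}$. The offending chains $f^{\eps}$ have length at most $2n$. Normalize them and pass to a limit. We get a nonzero $\nu$-chain $f$ of $L$ with zero output and with $f_i\in\cS'+(A-\nu)^{i-1}\cT$. If $\nu\neq\mu,\bar\mu$, then $x,\bar x\in(A-\nu)^{i-1}\cT$ for all $i$, and $f$ violates (P) for $(L,\cS)$. By conjugation we may thus assume $\nu=\mu$.

For $i\leq t$ we have $x,\bar x\in(A-\mu)^{i-1}\cT$, so $f_i\in\cS+(A-\mu)^{i-1}\cT$. Let $i>t$. Since $(A-\mu)^{t}\cT_\mu\subset\cS$, we have $f_i\in\cS+\spn\{x\}$. Moreover, $\xi$ vanishes on $(A-\mu)\cS'+(A-\mu)^{t}\cT$, which gives
\[
\xi L_\eps Cf^{\eps}_i=\xi(A-\mu)f^{\eps}_{i-1}=0\,.
\]
Dividing by $\eps$ and taking the limit, we get $\ell Cf_i=0$. Suppose some $i>t$ has $\xi f_i\neq0$, and take the largest. Then $R^{i-1}f$ is short, and \eqref{eqn:ell} gives $\ell Cf_i\neq0$, which is impossible. So $f_i\in\cS$ for all $i>t$. Again $f$ violates (P) for $(L,\cS)$.
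\end{proof}

It remains to produce gains with properties (P) and (Q). The next lemma deals with a single layer and will be applied to quotient pairs. Its proof lengthens a chain by a rank-one change of gain, in the spirit of Heymann's lemma \cite{heymann68}. We use partial gains $(L,\cB)$, and define $K_\nu(L)$ as in Lemma~\ref{lem:extend}(a) with $\cS^{\circ}=0$.

\begin{lemma}\label{lem:layer}
Suppose $(C,A)$ is observable and $C\cB=\Complex^{m}$. Let finitely many numbers $\mu$ on the unit circle be given. Then there is a partial gain $(L,\cB)$ with $K_\nu(L)$ positive for all critical $\nu$ such that, for each given $\mu$:
\begin{enumerate}
\item[(a)] the $\Complex^{n}$-admissible $\mu$-chains with zero output form a space of dimension at most $\max\{0,\,\dim\cX_\mu-m\}$;
\item[(b)] $\chi_\mu$ has $m-\dim\cB_\mu$ distinct nonzero roots.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cL$ be the set of real $L$ with range in $\cB$ for which every $K_\nu(L)$, $\nu$ critical, has distinct positive eigenvalues. Since $C$ is injective on $\cB_\nu$, an element of $\cL$ is specified freely, up to conjugate symmetry, by the following data: its stable component, the eigenvalues and eigenvectors of each $K_\nu$, and the values of its $\nu$-component on a complement of $C\cB_\nu$. So $\cL$ is the image of a nonempty open subset of a Euclidean space under a rational map. Consequently, if finitely many polynomials in $L$ are each nonzero somewhere on $\cL$, they are simultaneously nonzero somewhere on $\cL$. We will ensure (a) and (b) by conditions of this kind, so we may treat one $\mu$ and one property at a time.

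Put $g:=\dim\cB_\mu$ and $a:=\dim\cX_\mu$. Note that $s^{g}$ divides $\chi_\mu$, and that the order is exactly $g$ when $K_\mu(L)$ is invertible.

(a) Choose invariant subspaces $\cB=\cV^{g}\subset\cdots\subset\cV^{a}=\cB+\cX_\mu$ with $\dim\cV^{j}_\mu=j$. Then $(A-\mu)\cV^{j+1}\subset\cV^{j}$. Let $\cC^{j}$ be the space of $\cV^{j}$-admissible $\mu$-chains, so that $R\,\cC^{j+1}\subset\cC^{j}$.

If $K_\mu(L)$ is invertible, then $\dim\cC^{j}=j$, also for complex $L$. To see this, reduce a chain modulo $\cB$. Its $i$th term then lies in $\ker(A-\mu)\cap(A-\mu)^{i-1}(\cV^{j}/\cB)$. By the Jordan form, such sequences form a space of dimension $j-g$. Each comes from a chain: lift it to some $f(s)$ and subtract the principal part of $((M-\mu)|_{\cB})^{-1}(M-\mu)f$. The chains in $\cB$ supply the other $g$ dimensions. In particular $\cC^{g}=\ker R$ consists of the chains $(e,0,0,\ldots)$ with $e\in\cB_\mu$.

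Injectivity of the output map on $\cC^{j}$ means that a linear system in $f_1,\ldots,f_{2n}$, depending affinely on $L$, has full column rank. It is thus ensured by the nonvanishing of a minor. We show by induction that it holds somewhere on $\cL$ for each $j$ from $g$ to $\min\{a,m\}$, which gives (a). For $j=g$ it follows from observability.

Let it hold for some $j<\min\{a,m\}$ at $L\in\cL$, and suppose $f^{*}\in\cC^{j+1}\setminus\cC^{j}$ has zero output. The outputs of $\cC^{j}$ form a proper subspace $\cY$ of $C\cB$ that contains $C\cB_\mu$. So there is a vector $v$ with
\[
w:=C(A-\mu)^{-1}v\notin\cY\,,
\]
where $v$ is either in the stable subspace or an eigenvector of some $K_\nu(L)$ with $\nu\neq\mu$. In the latter case we take $v$ real if $\nu$ is real. The inverse is taken on the sum of the generalized eigenspaces other than $\cX_\mu$.

Since $\ker R\subset\cC^{j}$, we have $Rf^{*}\in\cC^{j}\setminus R\,\cC^{j}$. Hence there is a row $\phi$ that vanishes on $w$ and on the outputs of $R\,\cC^{j}$, and satisfies $\phi Cf^{*}_2=1$. Consider the complex gain $L+v\phi$, which has the same $K_\mu$. The elements of $\cC^{j}$ are chains for it. So is $f^{*}$, once $(A-\mu)^{-1}v$ is added to its first term, and its output is then $w\notin\cY$. These chains span the new $\cC^{j+1}$. So one of the minors for $j+1$ is nonzero at $L+v\phi$.

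That minor, evaluated at $L+\tau v\phi+\tau'\bar v\bar\phi$, is a nonzero polynomial in $(\tau,\tau')$. It is therefore nonzero at some point with $\tau'=\bar\tau$. The resulting real gain is in $\cL$. Indeed, if $v$ is stable, no $K_\nu$ changes. If $v$ is an eigenvector of $K_\nu$, then $\phi Cv=0$, so the spectra do not change.

(b) We want $s^{-g}\chi_\mu$ to have degree $m-g$ and simple roots. This is the nonvanishing of a polynomial in $L$, and on $\cL$ these roots are nonzero. It suffices to achieve it on the closure of $\cL$, which contains every real $L$ with range in $\cB$ whose $K_\nu$ have nonnegative eigenvalues. We restrict the pair to $\cB$ and use induction on $m$.

If $g=m$, any $L\in\cL$ will do. Otherwise pick an eigenvector $v$ of $A$ with eigenvalue $\nu$, where $\nu=\mu$ if $g>0$ and $v$ is real if $\nu$ is real. Let $\cY:=\spn\{Cv,C\bar v\}$.

Suppose $\cY\neq\Complex^{m}$. Let $\cV$ be the largest invariant subspace of $\cB$ that $C$ maps into $\cY$. The induction hypothesis gives gains $\cY\to\cV$ and $\Complex^{m}/\cY\to\cB/\cV$. Combine them into a block triangular gain, after scaling the second by a positive number that makes the two sets of nonzero roots disjoint. This gain has the required property.

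Suppose $\cY=\Complex^{m}$ and $m=2$, so that $g\leq1$. Take $L=v\phi+\bar v\bar\phi$ with $\phi Cv=0$ and $\phi C\bar v=1$. All the matrices $K_{\nu'}(L)$ are nilpotent. The polynomial $\chi_\mu$ is a nonzero multiple of $(\mu-\nu)(\mu-\bar\nu)-s^{2}$, as required for both $g=0$ and $g=1$.

Finally suppose $m=1$, so that $g=0$. We need $C(\mu-A)^{-1}L\neq0$. If $|\nu|<1$, one of $L=\re v$ and $L=\im v$ works. If $|\nu|=1$, normalize $Cv=1$ and take $L=\nu v+\bar\nu\bar v$. Then $K_\nu(L)>0$, and $C(\mu-A)^{-1}L=\nu/(\mu-\nu)+\bar\nu/(\mu-\bar\nu)$ has real part $-1$.
\end{proof}

We can now climb a ladder.

\begin{theorem}\label{thm:ladder}
Suppose that (A1) and (A2) hold and that $(C,A)$ has a ladder. Then there exist $L\in\Real^{n\times m}$ and $c>0$ such that
\begin{equation}\label{eqn:rate}
\rho\big(A-(1-\lambda)LC\big)\leq1-c(1-|\lambda|)\qquad\mbox{for all }|\lambda|<1\,.
\end{equation}
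In particular, $L$ is synchronizing.
\end{theorem}

\begin{proof}
We show by induction that each $\cT^{j}$ carries a regular partial gain with property (Q). Lemmas~\ref{lem:scale} and \ref{lem:modes} then finish the proof. By detectability, $A$ has no critical eigenvalue on $\cT^{0}$, so $(0,\cT^{0})$ starts the induction.

Write $\cS^{\circ}:=\cT^{j-1}$, $\cS:=\cS^{j}$, and $\cT:=\cT^{j}$. Let $(L^{\circ},\cS^{\circ})$ be regular and satisfy (Q). Hats denote objects on $\cT/\cS^{\circ}$, with outputs in $C\cT/C\cS^{\circ}$. The pair $(\hat C,\hat A)$ is observable. By (B1) it satisfies the hypothesis of Lemma~\ref{lem:layer}. Apply that lemma, with the critical eigenvalues of $A$ as the given numbers, to get $\hat L$.

Let $\sigma:\cT/\cS^{\circ}\to\cT$ be a real right inverse of the quotient map. Let $\pi:\Complex^{m}\to C\cT/C\cS^{\circ}$ be a real extension of the quotient map on $C\cT$. We take
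\[
L:=L^{\circ}+(t\sigma\hat L+\Gamma)\pi\,,
\]
where $t>0$ and the real map $\Gamma:C\cT/C\cS^{\circ}\to\cS^{\circ}$ are to be chosen. Then $L$ has range in $\cS$, agrees with $L^{\circ}$ on $C\cS^{\circ}$, and induces $t\hat L$ on the quotient.

{\em Regularity and (Q).} Let $f$ be a short $\mu$-chain of $L^{\circ}$ with zero output. Then $(\hat A-\mu)\hat f_1=0$ and $\hat C\hat f_1=0$, so $\hat f_1=0$. Thus $f$ lies in $\cS^{\circ}$ and vanishes by Lemma~\ref{lem:chain}. Lemma~\ref{lem:extend}(a) now shows that $(L,\cS)$ is regular for all small $t$ and $\Gamma$. Also
\[
\chi_\mu(s)=\chi^{\circ}_\mu(s)\,\hat\chi_\mu(ts)\,,
\]
and for small $t$ the two factors share no nonzero root. Fix such a $t$. Then (Q) holds for every $\Gamma$.

{\em Property (P).} Fix a critical $\mu$. Let $\cN$ be the space of admissible $\mu$-chains of $t\hat L$ with zero output, and let $N:=\dim\cN$. The substitution $\hat f_i\mapsto t^{-i}\hat f_i$ shows that $N$ does not depend on $t$. Lemma~\ref{lem:layer}(a) and (B2) give
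\[
N\leq\dim C\cS^{\circ}-\dim\cS^{\circ}_\mu\,.
\]
By (Q) for $(L^{\circ},\cS^{\circ})$, we can choose distinct nonzero roots $s_1,\ldots,s_N$ of $\chi^{\circ}_\mu$. Let $\omega_1,\ldots,\omega_N$ be the corresponding functionals on $\cS^{\circ}$. They are independent by Lemma~\ref{lem:chain}.

Let $f$ be a $\cT$-admissible $\mu$-chain of $L$ with zero output. Then $\hat f\in\cN$, and $(M(s)-\mu)f(s)=0$ by \eqref{eqn:chain}. Write $f=\sigma\hat f+f^{\circ}$, with $f^{\circ}$ in $\cS^{\circ}$. Evaluating at $s_i$ and applying $\omega_i$ removes $f^{\circ}$ and leaves
\begin{equation}\label{eqn:glue}
s_i\,\omega_i\Gamma\,\hat C\hat f(s_i)-\omega_i(M_0(s_i)-\mu)\sigma\hat f(s_i)=0\,,\qquad i=1,\ldots,N\,.
\end{equation}
Here $M_0$ is $M$ with $\Gamma=0$. For every $\hat f\in\cN$ the vector $(M_0(s)-\mu)\sigma\hat f(s)$ lies in $\cS^{\circ}$, by \eqref{eqn:chain} on the quotient. So \eqref{eqn:glue} is a square linear system on $\cN$. If its determinant is nonzero, then $\hat f=0$, and $f=0$ by Lemma~\ref{lem:chain}. We show that this determinant is a nonzero polynomial in $\Gamma$.

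To each admissible chain $\hat f$ of $t\hat L$ assign the vector polynomial
\[
y(u):=\sum_{l\geq1}\hat C\hat f_l\,u^{l-1}\,.
\]
This assignment is injective, since the last nonzero term of $\hat f$ is an eigenvector of $\hat A$. Its image is closed under $y\mapsto(y-y(0))/u$, which corresponds to $R$. It is therefore closed under division by $u-u_0$ whenever $y(u_0)=0$, since the quotient corresponds to $\sum_{l\geq0}u_0^{l}R^{l+1}\hat f$.

The space $\cN$ is given by $y(0)=0$, and $\hat C\hat f(s_i)=0$ means $y(1/s_i)=0$. Impose these last conditions on $\cN$ one at a time, in any order. Each lowers the dimension unless it is already zero, because a nonzero $y$ can be divided by $u-1/s_i$ until it no longer vanishes there, and it keeps its other zeros. So any $l$ of these conditions define a subspace of $\cN$ of codimension at least $l$.

By Fact~\ref{fact:rado} there are functionals $\gamma_i$ such that the $N$ functionals $\hat f\mapsto\gamma_i\hat C\hat f(s_i)$ are independent on $\cN$. Some complex $\Gamma$ satisfies $s_i\omega_i\Gamma=\gamma_i$ for all $i$. Hence the part of degree $N$ of the determinant of \eqref{eqn:glue} is nonzero.

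We can now choose a small real $\Gamma$ at which these determinants are nonzero for all critical $\mu$. Then $(L,\cS)$ is regular and satisfies (P) and (Q). The subspace $\cS$ contains the stable part of $\cT$, and $C\cS=C\cT$. Lemma~\ref{lem:finish} completes the induction.
\end{proof}

\section{Synchronization via output feedback}\label{sec:main}

To use Theorem~\ref{thm:ladder} we need a ladder. The following procedure gives a natural candidate.

\begin{algorithm}\label{alg:ladder}
Given $(C,A)$ satisfying (A1) and (A2), let $\cT^{0}$ be the unobservable subspace. For $j=1,2,\ldots$, and while $\cT^{j-1}\neq\Complex^{n}$, do the following.
\medskip

\noindent
{\em Step 1:} Let $\cS^{j}$ be the preimage of the bounded subspace of $\Complex^{n}/\cT^{j-1}$.
\medskip

\noindent
{\em Step 2:} Let $\cT^{j}:=\{x:CA^{i}x\in C\cS^{j}\mbox{ for all }i\geq0\}$.
\end{algorithm}

\noindent
Our main theorem says that (A3) makes this candidate work.

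\begin{theorem}\label{thm:main}
Suppose (A1)--(A3) hold. Then there exists $L\in\Real^{n\times m}$ such that, for every $p$ and every connected $\Lambda$, the solutions of \eqref{eqn:system} synchronize exponentially to the trajectory \eqref{eqn:limit}. Moreover, \eqref{eqn:rate} holds with a constant $c>0$ that does not depend on the network.
\end{theorem}

\begin{proof}
By (A1), every nonzero quotient has a nonzero bounded subspace, so Algorithm~\ref{alg:ladder} terminates. The subspaces $\cT^{j}$ are real and saturated, and (B1) holds by construction. For $j\geq1$ we have $\cB\subset\cT^{j}$. Hence (A3) gives
\[
\dim\cX_\mu\leq\dim C(\cX_\mu+\cT^{j})\leq\dim C\cT^{j}+\dim\cX_\mu-\dim\cT^{j}_\mu\,,
\]
which is (B2). Theorem~\ref{thm:ladder} and Lemma~\ref{lem:modes} now apply.
\end{proof}

We turn to the converse, for which networks of three systems suffice.

\begin{lemma}\label{lem:necessary}
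Suppose array \eqref{eqn:system} synchronizes for all connected $\Lambda\in\Real^{3\times3}$. Then (A1) and (A2) hold. If $\cT$ is invariant under both $A$ and $LC$, and $\mu$ is critical, then $\det\,(\mu-M(s))|_{\cT}$ vanishes at zero to order at least $\dim\cT_\mu$, and
\[
\dim\cT_\mu\leq\dim C\cT\,.
\]
\end{lemma}

\begin{proof}
Let $\alpha,\beta>0$ and $\alpha+\beta<1$. The circulant matrix with first row $(1-\alpha-\beta,\,\alpha,\,\beta)$ is connected. It has an eigenvalue $\lambda$ with $1-\lambda=\sqrt3\,(\alpha e^{-{\rm i}\pi/6}+\beta e^{{\rm i}\pi/6})$. By Lemma~\ref{lem:modes}, $M(s)$ is therefore Schur for $0<|s|<1$ and $|\arg s|<\pi/6$. Letting $s\to0$ gives (A1). An eigenvector of $A$ in $\ker C$ is an eigenvector of $M(s)$ with the same eigenvalue, which gives (A2).

The eigenvalues of $M(s)|_{\cT}$ that tend to $\mu$ have Puiseux expansions \cite[Ch.~II]{kato76}. None is constant, so each has the form $\mu+cs^{\theta}+o(|s|^{\theta})$ with $c\neq0$ and rational $\theta>0$. Suppose $\theta<1$, and let $l\geq2$ be its denominator in lowest terms. Continuation around zero gives a branch with leading coefficient $\omega c$ for every $l$th root of unity $\omega$. Stability requires
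\[
\re\big(\bar\mu\,\omega c\,e^{{\rm i}\theta\varphi}\big)\leq0\qquad\mbox{for all }|\varphi|<\pi/6\,.
\]
These numbers sum to zero over $\omega$. So they vanish for all such $\varphi$, which contradicts $c\neq0$.

Hence $\theta\geq1$ on every branch, and the determinant vanishes to the stated order. It is a nonzero polynomial of degree at most $\dim C\cT$, which gives the inequality.
\end{proof}

\begin{theorem}\label{thm:exact}
If a synchronizing gain exists, then (A1) and (A2) hold and
\begin{equation}\label{eqn:count}
\dim\cX_\mu\leq\rank C\qquad\mbox{for every critical }\mu\,.
\end{equation}
Now let $(C,A)$ be any pair for which at least one of the following holds:
\begin{enumerate}
\item[(i)] at most one critical eigenvalue is defective (conjugates count separately);
\item[(ii)] every defective critical eigenvalue has algebraic multiplicity two;
\item[(iii)] $\rank C\leq2$.
\end{enumerate}
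Then a synchronizing gain exists if and only if (A1)--(A3) hold. This is also equivalent to the existence of one gain that works for all connected networks of three systems.
\end{theorem}

\begin{proof}
Let $L$ work for all connected networks of three systems. Lemma~\ref{lem:necessary} with $\cT=\Complex^{n}$ gives (A1), (A2), and \eqref{eqn:count}. In view of Theorem~\ref{thm:main}, it remains to verify (A3) at each defective critical $\mu$.

In case (i) we have $\cX_\mu+\cB=\Complex^{n}$, so this is \eqref{eqn:count}. Case (iii) reduces to case (ii) by \eqref{eqn:count}.

In case (ii), suppose (A3) fails at $\mu$ and put $\cT:=\cX_\mu+\cB$. Then $C\cT$ is a line. By (A2), every critical eigenvalue has a one-dimensional eigenspace, which $C$ maps onto this line. Let $\nu$ be a defective critical eigenvalue, with right and left eigenvectors $v_\nu$ and $\xi_\nu$. The adjugate of $\nu-A$ is a nonzero multiple of $v_\nu\xi_\nu$. So the coefficient of $s$ in $\det(\nu-M(s))$ is a nonzero multiple of $\xi_\nu LCv_\nu$. This coefficient vanishes by Lemma~\ref{lem:necessary}. Hence $\xi_\nu LC\cT=0$.

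Now $\cT$ is the intersection of the kernels of the $\xi_\nu$ over the defective critical $\nu\neq\mu$. It is therefore invariant under $LC$. Lemma~\ref{lem:necessary} gives $2=\dim\cT_\mu\leq\dim C\cT=1$, a contradiction.
\end{proof}

\begin{corollary}
Suppose no critical eigenvalue other than $1$ is defective. Then a synchronizing gain exists if and only if $\rho(A)\leq1$, $(C,A)$ is detectable, and $\dim\cX_1\leq\rank C$.
\end{corollary}

Three examples mark out these results. We write $J_l(\mu)$ for the upper triangular Jordan block of size $l$, and $e_i$ for the standard basis vectors.

\begin{example}\label{ex:one}\rm
The pair $A=J_2(1)$, $C=[1\ \ 0]$ violates \eqref{eqn:count}, so it has no synchronizing gain. Append a decoupled stable state and measure it. Then (A3) holds, although velocity is still not measured. In this case a gain can be written down:
\[
A=\begin{bmatrix}1&1&0\\0&1&0\\0&0&0\end{bmatrix},\qquad
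C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\qquad
L=\begin{bmatrix}2&-1\\0&-1\\1&0\end{bmatrix}.
\]
Indeed, $\det(\zeta-M(1-\lambda))=\zeta(\zeta-\lambda)^{2}$.
\end{example}

\begin{example}\rm
The necessary conditions (A1), (A2), and \eqref{eqn:count} are not sufficient. Let $A={\rm diag}(J_2(1),J_2(-1))$ and
\[
C_1=\begin{bmatrix}1&0&0&0\\0&0&1&0\end{bmatrix},\qquad
C_2=\begin{bmatrix}1&0&1&0\\0&1&0&0\end{bmatrix}.
\]
Both pairs are observable and satisfy \eqref{eqn:count}. Since $C_1\cB=\Complex^{2}$, the first has a synchronizing gain, even though $C_1$ is injective on neither Jordan block. Since $C_2(\cX_{-1}+\cB)$ is a line, the second has none, by Theorem~\ref{thm:exact}.
\end{example}

\begin{example}\rm
Condition (A3) is not necessary in general. Let $A={\rm diag}(J_2(1),J_3(-1))$ and $C=[I_3\ \ 0]$. Then $\dim C(\cX_{-1}+\cB)=2<3$. However,
\[
0\subset\spn\{e_1\}\subset\spn\{e_1,e_2\}\subset\Complex^{5}
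\]
is a ladder, so Theorem~\ref{thm:ladder} gives a synchronizing gain. This pair has two defective eigenvalues, largest multiplicity three, and $\rank C=3$. Hence none of the bounds in (i)--(iii) of Theorem~\ref{thm:exact} can be raised. We do not claim that the existence of a ladder is necessary either.
\end{example}

\section{Dual problem}\label{sec:dual}

As in \cite{tuna08}, there is a counterpart in which relative states are available but the input is restricted. Consider
\begin{equation}\label{eqn:dual}
x_i^{+}=A^{T}x_i+C^{T}u_i\,,\qquad u_i=K\sum_{j=1}^{p}\lambda_{ij}(x_j-x_i)
\end{equation}
with $K\in\Real^{m\times n}$. The proof of Lemma~\ref{lem:modes} shows that this array synchronizes exactly when $A^{T}-(1-\lambda)C^{T}K$ is Schur for every eigenvalue $\lambda\neq1$ of the connected matrix $\Lambda$. For $L=K^{T}$ this is the transpose of $M(1-\lambda)$. Theorems~\ref{thm:main} and \ref{thm:exact} therefore give the following.

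\begin{theorem}\label{thm:dual}
If $(C,A)$ satisfies (A1)--(A3), then there exists $K$ such that, for every $p$ and every connected $\Lambda$, the solutions of \eqref{eqn:dual} synchronize exponentially to
\[
\bar x(k):=(A^{T})^{k}\sum_{j=1}^{p}r_jx_j(0)\,.
\]
Conversely, if such a $K$ exists, then (A1), (A2), and \eqref{eqn:count} hold. In each of the cases (i)--(iii) of Theorem~\ref{thm:exact}, so does (A3).
\end{theorem}

\begin{thebibliography}{10}

\bibitem{gohberg82}
I.~Gohberg, P.~Lancaster, and L.~Rodman.
{\em Matrix Polynomials}. Academic Press, 1982.

\bibitem{heymann68}
M.~Heymann.
Comments on ``On pole assignment in multi-input controllable linear systems''.
{\em IEEE Transactions on Automatic Control}, 13:748--749, 1968.

\bibitem{kato76}
T.~Kato.
{\em Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

\bibitem{li11}
Z.~Li, Z.~Duan, and G.~Chen.
Consensus of discrete-time linear multi-agent systems with observer-type protocols.
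arXiv:1102.5599, 2011.

\bibitem{liu24}
Z.~Liu, A.~Saberi, and A.~A. Stoorvogel.
Scale-free noncollaborative linear protocol design for a class of homogeneous multi-agent systems.
{\em IEEE Transactions on Automatic Control}, 69:3333--3340, 2024. arXiv:2306.01582.

\bibitem{rado42}
R.~Rado.
A theorem on independence relations.
{\em Quarterly Journal of Mathematics}, 13:83--89, 1942.

\bibitem{scardovi09}
L.~Scardovi and R.~Sepulchre.
Synchronization in networks of identical linear systems.
{\em Automatica}, 45:2557--2562, 2009.

\bibitem{tuna08}
S.~E. Tuna.
Synchronizing discrete-time neutrally stable linear systems via partial-state coupling.
arXiv:0801.2945, 2008.

\bibitem{tuna09}
S.~E. Tuna.
Conditions for synchronizability in arrays of coupled linear systems.
{\em IEEE Transactions on Automatic Control}, 54:2416--2420, 2009. arXiv:0811.3530.

\bibitem{you11}
K.~You and L.~Xie.
Network topology and communication data rate for consensusability of discrete-time multi-agent systems.
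{\em IEEE Transactions on Automatic Control}, 56:2262--2275, 2011.

\end{thebibliography}

\end{document}
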